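# Efficient Estimation of High-Dimensional Seemingly Unrelated Regression Models: The Sharp Sparsity Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies seemingly unrelated regressions (SUR) with $N$ equations, $T$ periods, and an error precision matrix of row sparsity $D$. Tan, Chiong and Moon (2018) show that a feasible estimator has the limit distribution of infeasible generalized least squares (GLS) when $ND^4\log^2N=o(T)$, which excludes $N\ge T$. For any given linear combination of the coefficients, I construct an estimator that has this limit distribution as soon as
$$D\min(D,\sqrt M)\log(N+T)=o(T),$$
where $M\in[1,N]$ measures the correlation of the regressors across equations. The estimator needs four moments and no incoherence condition. When $N\ge T^{1+\gamma}$ for some $\gamma>0$, the condition is necessary for every estimator under approximate sparsity. Under exact sparsity it is necessary up to one logarithmic factor.

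## 1. Introduction

In a SUR system, each of $N$ regressions has its own coefficients, and the errors of a given period are correlated across equations. Zellner (1962) showed that weighting by the error precision matrix $\Omega=\Sigma^{-1}$ improves on ordinary least squares (OLS). When $N$ exceeds the number of periods $T$, the residual covariance matrix is singular. The question is then whether the gain can still be realized.

Tan, Chiong and Moon (2018), henceforth TCM, assume that $\Omega$ has at most $D$ nonzero entries per row and estimate it by the graphical lasso. Their Theorem 3.1 states that every linear combination of the resulting FGLasso estimator has the GLS limit distribution. It requires the incoherence condition of Ravikumar et al. (2011) and
$$C_N^{3/2}D^2\sqrt N\log N/\sqrt T\to0,$$
where $C_N$ bounds the second moments of the regressors. Thus $T$ must be much larger than $N$.

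Related work treats different models. Fan et al. (2020) study penalized quasi-likelihood for large SUR systems with a sparse covariance matrix. Bai, Choi and Liao (2021) consider panels with a common slope. They observe that skewed errors bias feasible GLS unless $N=o(T)$, and leave the removal of this bias open. Zhou and Zhang (2026) attain oracle efficiency with cross-fitted covariance weights for a fixed number of responses. I know of no earlier result that determines how sparse $\Omega$ must be for GLS efficiency to be attainable in a SUR system.

This paper has three results.

1. A cross-fitted estimator of the whole coefficient vector has the GLS limit when $D^2\log(N+T)=o(T)$. This is the scale at which $\Omega$ can be estimated in operator norm (Cai, Liu and Zhou, 2016).
2. An estimator aimed at a given linear combination works beyond that scale. It needs only $D\min(D,\sqrt M)\log(N+T)=o(T)$.
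3. A lower bound shows that the second condition, including its dependence on $\sqrt M$, is sharp.

I also show that a new estimator is needed, because FGLasso can be asymptotically biased when $N=T$ and $D=2$.

Several tools are borrowed. Cross-fitting follows Schick (1986) and Chernozhukov et al. (2018). Sparse gradient methods with median-of-means gradients appear in Liu, Li and Caramanis (2019); see also Merad and Gaïffas (2022). The oracle inequality in Lemma A.4 uses the argument of Koltchinskii, Lounici and Tsybakov (2011). The lower bound treats one row at a time by a mixture, as in Cai and Zhou (2012) and Cai, Liu and Zhou (2016). Its square-root elbow is related to those in Collier, Comminges and Tsybakov (2017) and Liu, Gao and Samworth (2021).

Section 2 presents the model and the estimators. Section 3 states the results, and Section 4 concludes. The proofs are in the appendix.

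### Notation

For vectors, $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the Euclidean, $\ell_1$ and maximum norms, and $e_j$ is the $j$th coordinate vector. For matrices, $\|\cdot\|_{op}$ and $\|\cdot\|_F$ are the operator and Frobenius norms, and $\langle A,B\rangle=\operatorname{tr}(A'B)$. Put
$$L=\log(N+T),\qquad \lambda=\sqrt{L/T}.$$
Limits are taken as $T\to\infty$ along arbitrary sequences of models, so the results are uniform. Only the numbers $K$ and $\kappa$ below are fixed, and constants $C$ depend only on them.

## 2. Setup

### 2.1. SUR model

The model is
$$Y_{it}=X_{it}'\beta_i+U_{it},\qquad i=1,\dots,N,\quad t=1,\dots,T,$$
with $\beta_i\in\mathbb R^K$. Write $\beta=(\beta_1',\dots,\beta_N')'$ and $U_t=(U_{1t},\dots,U_{Nt})'$. The target is $b'\beta$ for a unit vector $b\in\mathbb R^{NK}$.

The regressors are strictly exogenous, and I condition on them. Each $T\times K$ matrix $X_i$ has full rank and is normalized so that $X_i'X_i=TI_K$. This reparametrization maps linear combinations to linear combinations, so it loses no generality.

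**Assumption 2.1 (Model).** For a known constant $\kappa\ge4$ and an integer $D\ge1$:

(i) $U_1,\dots,U_T$ are independent, with mean zero and covariance $\Sigma=\Omega^{-1}$.

(ii) The eigenvalues of $\Omega$ lie in $[1/\kappa,\kappa]$, and $E(v'U_t)^4\le\kappa^2\|v\|^4$ for all $v$ and $t$.

(iii) $\max_j\sum_i\min(1,|\Omega_{ij}|/\lambda)\le D$.

Condition (iii) is the approximate sparsity of Ren et al. (2015). It holds under *exact sparsity*, that is, when each row has at most $D$ nonzero entries. Condition (ii) replaces TCM's conditions of incoherence, bounded row sums of $\Sigma$, and sub-Gaussian coordinates. The two sets of conditions are not nested. Remark A.1 treats theirs.

Let $W_{ij}=X_i'X_j/T$. The design enters through
$$M_X=\max_i\sum_j\|W_{ij}\|_{op}^2,\qquad \phi_X=\max_{|S|\le D}\|(W_{ij})_{i,j\in S}\|_{op},\qquad \ell_X=\max_{i,t}\frac{\|X_{it}\|^2}{T}.$$
Here $\ell_X$ is the largest leverage, and $1\le\phi_X\le D$. The number $M_X$ is a sum of squared canonical correlations. If equations share regressors within groups of size $M$ and the groups are mutually orthogonal, then $M_X=M$. Always $\max(1,N/T)\le M_X\le N$, since the matrix $(W_{ij})$ has trace $NK$ and rank at most $T$.

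### 2.2. Estimators

Collect the outcomes and errors in $N\times T$ matrices $\mathbf Y$ and $\mathbf U$. For $a\in\mathbb R^{NK}$, let $\mathcal Va$ be the $N\times T$ matrix with entries $X_{it}'a_i/\sqrt T$. Then $\|\mathcal Va\|_F=\|a\|$. Let $\mathcal V^*$ be the adjoint and let $P=\mathcal V\mathcal V^*$ be the OLS projection. Define
$$A=\mathcal V^*\Omega\mathcal V=(\Omega_{ij}W_{ij})_{i,j},\qquad a^*=A^{-1}b,\qquad G_b=\Omega\mathcal Va^*,\qquad\sigma_b^2=b'a^*.$$
The eigenvalues of $A$ lie in $[1/\kappa,\kappa]$. We have $\sqrt T\widehat\beta_{OLS}=\mathcal V^*\mathbf Y$ and $\sqrt Tb'\widehat\beta_{GLS}=\langle G_b,\mathbf Y\rangle$, and the latter has variance $\sigma_b^2$. Since $\mathcal V^*G_b=b$,
$$b'\widehat\beta_{GLS}=b'\widehat\beta_{OLS}+T^{-1/2}\langle G_b,(I-P)\mathbf U\rangle.\tag{1}$$
So it is enough to estimate the weight matrix $G_b$, which can be easier than estimating $\Omega$.

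**Cross-fitting.** Draw independent fair signs $\varepsilon_t$, and split the periods into halves $I_\pm=\{t:\varepsilon_t=\pm1\}$. Let $\check{\mathbf U}$ contain the OLS residuals computed separately in each half. Let $\widehat G^\pm$ be estimates of $G_b$ that use all the regressors but only the outcomes in $I_\pm$. Form $\widehat G$ by taking its $t$th column from $\widehat G^{-\varepsilon_t}$, and set
$$\widehat\theta=b'\widehat\beta_{OLS}+T^{-1/2}\langle\widehat G,\check{\mathbf U}\rangle.\tag{2}$$

It remains to describe the computation within one half. Put
$$\eta=\frac1{4\kappa^5},\qquad\rho=1-\frac1{8\kappa^6},\qquad T_k=\lceil\rho^{-k}\rceil,\qquad\lambda_k=12\kappa\sqrt K\rho^{k/2}.$$
Let $R$ be the smallest odd integer with $R\ge32L$. Let $J$ be the largest integer with $2R\sum_{k=1}^JT_k\le T/3$. If $J=0$, or if a half has fewer than $T/3$ periods, return OLS. This happens with probability tending to zero when $L=o(T)$.

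Otherwise form $2J$ disjoint batches of periods in the half, where batches $k$ and $J+k$ each consist of $R$ blocks of $T_k$ periods. In each block $B$, run OLS equation by equation, and let $S_B$ be the second moment matrix of the residuals. For $v\in\mathbb R^N$, let $\widehat\Sigma_l[v]$ be the coordinatewise median of $S_Bv$ over the blocks of batch $l$.

**Step 1 (pilot).** For each $j\le N$, start from $\omega_j^0=0$. For $k=1,\dots,J$, set
$$\omega_j^k=\mathop{\rm argmin}_{\|\omega\|\le\kappa}\ \tfrac12\big\|\omega-\omega_j^{k-1}+\kappa^{-1}(\widehat\Sigma_k[\omega_j^{k-1}]-e_j)\big\|^2+2\lambda_k\|\omega\|_1.$$
Write $p(x)=\|x\|^2+\lambda\|x\|_1$. Let $\widetilde\Omega$ minimize $\max_jp(\Theta e_j-\omega_j^J)$ over symmetric $\Theta$ with eigenvalues in $[1/\kappa,\kappa]$. Put
$$\widetilde A=\mathcal V^*\widetilde\Omega\mathcal V,\qquad\widetilde a=\widetilde A^{-1}b,\qquad\widetilde G=\widetilde\Omega\mathcal V\widetilde a.$$
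With the weights $\widetilde G$, formula (2) is linear in $b$. It therefore equals $b'\widehat\beta_{CF}$ for a single vector $\widehat\beta_{CF}$, the *cross-fitted estimator*.

**Step 2 (targeting).** Start from $a^0=0$ and $H^0=0$. For $k=1,\dots,J$, let $a^k$ be the projection of $a^{k-1}+\eta(b-\mathcal V^*H^{k-1})$ onto the ball $\{\|a\|\le\kappa\}$. Put $V=\mathcal Va^k$ and $v_j=H^{k-1}V'e_j$. Let $\Gamma$ be the $N\times N$ matrix with columns
$$\Gamma e_j=v_j-\kappa^{-1}\big(\widehat\Sigma_{J+k}[v_j]-VV'e_j\big).$$
Set $H^k=\Theta^kV$, where
$$\Theta^k\in\mathop{\rm argmin}_{\|\Theta\|_{op}\le\kappa}\ \tfrac12\|\Theta V\|_F^2-\langle\Theta,\Gamma\rangle+\lambda_k\sum_j\|v_j\|\,\|(\Theta-\widetilde\Omega)e_j\|_1.\tag{3}$$
The *targeted estimator* $\widehat\theta_b$ is (2) with the weights $H^J$.

Program (3) refits the pilot only in the directions that matter for $b$. Its penalty weights $\|v_j\|$ sum to at most $C\sqrt{M_X}$, and this produces the square root in the threshold. All the programs are convex, $J=O(\log T)$, and $D$ need not be known.

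## 3. Asymptotic Properties of the Estimators

### 3.1. Properties of the estimated weights

Define
$$\psi_{CF}=\frac{D\phi_XL}{T},\qquad\psi=\frac{D\min(\phi_X,\sqrt{M_X})L}{T}.$$

**Lemma 3.1.** *Suppose Assumption 2.1 holds and $L=o(T)$. With probability tending to one, in both halves,*
$$\|\widetilde G-G_b\|_F+\|\widetilde a-a^*\|\le C\sqrt{\psi_{CF}},\qquad\|H^J-G_b\|_F+\|a^J-a^*\|\le C\sqrt\psi.$$

Both bounds can vanish while the operator norm rate $D\lambda$ for $\Omega$ diverges.

### 3.2. Asymptotic properties of $\widehat\theta_b$ and $\widehat\beta_{CF}$

**Proposition 3.1 (Rate of Convergence to GLS).** *Suppose Assumption 2.1 holds and $L=o(T)$. For any sequence of unit vectors $b$,*
$$\sqrt T(\widehat\theta_b-b'\widehat\beta_{GLS})=O_p\big(\sqrt{\psi+\ell_X}\big),\qquad\sqrt T\,b'(\widehat\beta_{CF}-\widehat\beta_{GLS})=O_p\big(\sqrt{\psi_{CF}+\ell_X}\big).$$

**Proposition 3.2 (Normality of GLS).** *Suppose Assumption 2.1 holds and $\ell_X\to0$. Then $\sqrt T\,b'(\widehat\beta_{GLS}-\beta)/\sigma_b\Rightarrow N(0,1)$.*

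These results give the main theorem.

**Theorem 3.1 (Oracle Efficiency).** *Suppose Assumption 2.1 holds and $\ell_X\to0$. Suppose $\psi\to0$, as is the case when*
$$D\min(D,\sqrt{M_X})\log(N+T)=o(T).$$
*Then, for any sequence of unit vectors $b$,*
$$\sqrt T(\widehat\theta_b-b'\beta)/\sigma_b\Rightarrow N(0,1)\qquad\text{and}\qquad b'a^J/\sigma_b^2\xrightarrow{p}1.$$
*If $\psi_{CF}\to0$, as is the case when $D^2\log(N+T)=o(T)$, the same holds for $b'\widehat\beta_{CF}$ with the variance estimate $b'\widetilde a$.*

For bounded $D$, the theorem allows $\log N=o(T)$, whereas TCM need $N\log^2N=o(T)$. For the independent Gaussian regressors of their simulations, the usual restricted isometry bound gives $\phi_X=O_p(1)$ when $DL=o(T)$. In that case $DL=o(T)$ suffices.

Regressors common to all equations, such as intercepts, need not inflate $M_X$ or $\phi_X$. Orthogonalize the other regressors against them. Then $A$ is block diagonal, and the common regressors contribute a term to $G_b$ that $I-P$ annihilates. So the weights can be built from the other regressors alone, and Proposition 3.1 holds with $M_X$ and $\phi_X$ computed from those.

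### 3.3. Necessity of the rate condition

For $N\ge T$, put $L_0=\log(eN/T)$ and
$$r=\min\Big\{1,\frac{D\min(DL,\sqrt{MLL_0})}{T}\Big\},\qquad r_0=\min\Big\{1,\frac{D\min(D,\sqrt{ML_0})}{T}\Big\}.$$

**Theorem 3.2 (Lower Bound).** *Let $K=1$, $N\ge T$ and $D\ge2$, and let $M$ be an integer with $2N/T\le M\le N$. There are an absolute constant $c>0$, designs with $M_X\le M$ and $\ell_X\le2/T$, and unit vectors $b$ such that every estimator $\widehat\theta$ satisfies the following. Here $(\beta,\Omega)$ ranges over the Gaussian models that obey Assumption 2.1.*

*(i) For all large $T$,*
$$\sup_{\beta,\Omega}\mathbb P\big(\sqrt T|\widehat\theta-b'\widehat\beta_{GLS}|\ge c\sqrt r\big)\ge c.$$

*(ii) If $r\not\to0$, then $\sqrt T(\widehat\theta-b'\beta)/\sigma_b$ does not converge to $N(0,1)$ uniformly in $(\beta,\Omega)$.*

*If $D\to\infty$, both statements hold under exact sparsity with $r_0$ in place of $r$.*

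**Corollary 3.1 (Sharp Threshold).** *In the setting of Theorem 3.2, suppose that $N\ge T^{1+\gamma}$ for a fixed $\gamma>0$, or that $M=N$. Consider all models obeying Assumption 2.1 with $M_X\le M$ and $\ell_X\le2/T$, and all unit vectors $b$. The GLS limit distribution is uniformly attainable if and only if*
$$\psi^*:=D\min(D,\sqrt M)L/T\to0.$$
*In that case, $\sqrt{\psi^*}$ is the minimax rate for $\sqrt T(\widehat\theta-b'\widehat\beta_{GLS})$.*

For example, let $N\asymp T^{3/2}$. The threshold is $D=o(T^{3/4}/\log T)$ when $M\asymp\sqrt T$, and $D=o(\sqrt{T/\log T})$ when $M=N$.

The last result shows that Theorem 3.1 cannot hold for FGLasso. The mechanism is the skewness bias noted by Bai, Choi and Liao (2021).

**Proposition 3.3 (Bias of FGLasso).** *There are models with $N=T$, $D=2$, bounded errors and bounded regressors, satisfying both Assumption 2.1 and TCM's assumptions, with the following property. For some unit vectors $b$, and for the graphical lasso penalty $C_0\lambda$ with any sufficiently large constant $C_0$,*
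$$\sqrt T\,b'(\widehat\beta_{FGLasso}-\widehat\beta_{GLS})\xrightarrow{p}-2\sqrt2/5.$$

## 4. Conclusion

GLS efficiency is attainable with many more equations than periods. The sparsity this requires depends on the regressors, through $D\min(D,\sqrt M)$.

Some gaps remain. Under exact sparsity, or when $N$ is close to $T$, the sufficient and the necessary conditions can differ by a factor of at most $L$. The estimator that reaches the threshold depends on $b$, and I do not know whether one estimator of $\beta$ reaches it for every $b$. The tuning constants are chosen for the proofs, and I make no claim about finite-sample performance.

## 5. Appendix: Proof

### Lemmas

Lemmas A.1–A.4 concern one half, conditionally on the signs, under Assumption 2.1. The definition of $J$ gives $\rho^{-J}\le T/(6R)\le C\rho^{-J}$, and hence
$$\lambda\le\lambda_J\le C\lambda.\tag{A.1}$$
Two elementary facts are used repeatedly. First, $x^2\le ux+v$ with $u,v\ge0$ implies $x\le u+\sqrt v$. Second, for $q\ge1$, summing a geometric series shows that
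$$z_0\le C\ \text{ and }\ z_k\le\rho z_{k-1}+Cq\lambda_k\ \text{ for all }k\quad\Longrightarrow\quad z_k\le C'q\lambda_k.\tag{A.2}$$

**Lemma A.1.** *With probability at least $1-1/T$, every vector $v$ to which Steps 1 and 2 apply $\widehat\Sigma_l$, where $l\in\{k,J+k\}$, satisfies $\|\widehat\Sigma_l[v]-\Sigma v\|_\infty\le\lambda_k\|v\|$.*

*Proof.* Fix a unit vector $v$ and a block $B$ of $m=T_k$ periods. Let $u_j\in\mathbb R^m$ be the errors of equation $j$ in the block. Let $P_j$ be the projection onto its regressors there, which has rank at most $K$. With $w=\sum_jv_ju_j$ and $z=\sum_jv_jP_ju_j$,
$$m\,e_i'S_Bv=u_i'w-(P_iu_i)'w-((I-P_i)u_i)'z.$$
The fourth moment bound gives $E|u_i'w-m\,e_i'\Sigma v|\le\kappa\sqrt m$. Also $E\|u_i\|^2$ and $E\|w\|^2$ are at most $m\kappa$, and $E\|P_iu_i\|^2\le K\kappa$. By independence over periods,
$$E\|z\|^2\le\kappa\sum_jv_j^2\|P_j\|_F^2\le K\kappa.$$
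The Cauchy–Schwarz inequality now gives $E|e_i'(S_B-\Sigma)v|\le3\kappa\sqrt{K/m}\le\lambda_k/4$.

So each block errs by more than $\lambda_k$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-R/8}\le(N+T)^{-4}$. The vectors used with batch $l$ depend only on earlier batches, so this bound applies to them conditionally. A union bound over the $2JN^2\le TN^2$ medians completes the proof. ∎

Lemmas A.2–A.4 hold on the event of Lemma A.1. Write $\Delta=\widetilde\Omega-\Omega$.

**Lemma A.2.** *For every $j$, $\|\Delta e_j\|^2\le CD\lambda^2$ and $\|\Delta e_j\|_1\le CD\lambda$.*

*Proof.* Put $\omega=\Omega e_j$, $\delta_k=\omega_j^k-\omega$ and $S=\{i:|\omega_i|\ge\lambda\}$. Then $|S|\le D$ and $\|\omega_{S^c}\|_1\le D\lambda$.

The quadratic in Step 1 is centered at $\omega+(I-\Sigma/\kappa)\delta_{k-1}+\xi$, where $\|\xi\|_\infty\le\lambda_k$ by Lemma A.1. Moreover $\|I-\Sigma/\kappa\|_{op}\le1-\kappa^{-2}\le\rho$. Since $\omega$ is feasible, the first-order condition gives
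$$\|\delta_k\|^2\le\rho\|\delta_{k-1}\|\|\delta_k\|+\lambda_k\|\delta_k\|_1+2\lambda_k(\|\omega\|_1-\|\omega_j^k\|_1).$$
The triangle inequality on $S$ and on $S^c$ gives
$$\|\omega\|_1-\|\omega_j^k\|_1\le2\sqrt D\|\delta_k\|+2D\lambda-\|\delta_k\|_1.$$
Therefore
$$\|\delta_k\|^2+\lambda_k\|\delta_k\|_1\le(\rho\|\delta_{k-1}\|+4\sqrt D\lambda_k)\|\delta_k\|+4D\lambda_k^2.\tag{A.3}$$
Thus $\|\delta_k\|\le\rho\|\delta_{k-1}\|+6\sqrt D\lambda_k$, and (A.2) yields $\|\delta_k\|\le C\sqrt D\lambda_k$. Substituting into (A.3) and using (A.1) gives $p(\delta_J)\le CD\lambda^2$.

Because $\Omega$ is feasible in the definition of $\widetilde\Omega$, also $p(\widetilde\Omega e_j-\omega_j^J)\le CD\lambda^2$. Conclude with $p(x+y)\le2p(x)+2p(y)$. ∎

**Lemma A.3.** *For all $a,\bar a\in\mathbb R^{NK}$:*

*(a) $\|\Delta\mathcal Va\|_F^2\le CD\phi_X\lambda^2\|a\|^2$;*

*(b) $\sum_j\|(\mathcal Va)(\mathcal V\bar a)'e_j\|\le\sqrt{M_X}\,\|a\|\|\bar a\|$.*

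*Proof.* (a) Sort any vectors $z_1,\dots,z_N\in\mathbb R^K$ by decreasing norm into groups of size $D$. The Euclidean norm of each group after the first is at most $D^{-1/2}$ times the sum of the norms in the preceding group. Hence
$$\frac1T\Big\|\sum_jX_jz_j\Big\|^2\le2\phi_X\Big[\sum_j\|z_j\|^2+\frac1D\Big(\sum_j\|z_j\|\Big)^2\Big].$$
Apply this with $z_j=\Delta_{ij}a_j$, which gives row $i$ of $\Delta\mathcal Va$, and sum over $i$. By Lemma A.2, the first term in brackets sums to at most $CD\lambda^2\|a\|^2$. The symmetric matrix $(|\Delta_{ij}|)$ has row sums, and so operator norm, at most $CD\lambda$. The second term therefore obeys the same bound.

(b) The $(i,j)$ entry of the matrix is $a_i'W_{ij}\bar a_j$. So the sum is at most
$$\sum_j\|\bar a_j\|\Big(\sum_i\|a_i\|^2\|W_{ij}\|_{op}^2\Big)^{1/2}\le\|\bar a\|\Big(\sum_i\|a_i\|^2\sum_j\|W_{ij}\|_{op}^2\Big)^{1/2}.\qquad∎$$

**Lemma A.4.** $\|H^J-G_b\|_F+\|a^J-a^*\|\le C\sqrt\psi$.

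*Proof.* Put $x_k=\|H^k-\Omega\mathcal Va^k\|_F$ and $y_k=\|a^k-a^*\|$. Fix $k$, and let $\operatorname{pen}(\Theta)$ denote the last term of (3). By Lemma A.1, $\Gamma=\bar HV'+\Xi$, where
$$\bar H=\Omega V+(I-\Sigma/\kappa)(H^{k-1}-\Omega V),\qquad\|\Xi e_j\|_\infty\le\lambda_k\|v_j\|.$$
For any feasible $\Theta$, the first-order condition for (3) gives
$$\langle H^k-\bar H,H^k-\Theta V\rangle\le\langle\Xi,\Theta^k-\Theta\rangle+\operatorname{pen}(\Theta)-\operatorname{pen}(\Theta^k)\le2\operatorname{pen}(\Theta).$$
The last step uses $\langle\Xi,\Theta^k-\Theta\rangle\le\operatorname{pen}(\Theta^k)+\operatorname{pen}(\Theta)$. It follows that $\|H^k-\Theta V\|_F\le\|\bar H-\Theta V\|_F+\sqrt{2\operatorname{pen}(\Theta)}$, and hence
$$x_k\le(1-\kappa^{-2})\|H^{k-1}-\Omega V\|_F+2\|(\Theta-\Omega)V\|_F+\sqrt{2\operatorname{pen}(\Theta)}.\tag{A.4}$$

Consider two choices of $\Theta$.

- For $\Theta=\widetilde\Omega$, the penalty vanishes. Lemma A.3(a) bounds the middle term by $C\sqrt{D\phi_X}\,\lambda_k$.
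- For $\Theta=\Omega$, the middle term vanishes. Since $\|v_j\|\le\kappa\|(\mathcal Va^{k-1})(\mathcal Va^k)'e_j\|$, Lemmas A.2 and A.3(b) give $\operatorname{pen}(\Omega)\le CD\sqrt{M_X}\,\lambda_k^2$.

With the better choice, the last two terms of (A.4) total at most $Cq\lambda_k$, where $q^2=D\min(\phi_X,\sqrt{M_X})$.

Next,
$$b-\mathcal V^*H^{k-1}=A(a^*-a^{k-1})-\mathcal V^*(H^{k-1}-\Omega\mathcal Va^{k-1}).$$
The projection is nonexpansive and fixes both $a^*$ and $a^{k-1}$. Therefore
$$y_k\le(1-\eta/\kappa)y_{k-1}+\eta x_{k-1},\qquad\|a^k-a^{k-1}\|\le\eta(\kappa y_{k-1}+x_{k-1}).$$
Since $\|H^{k-1}-\Omega V\|_F\le x_{k-1}+\kappa\|a^k-a^{k-1}\|$, inequality (A.4) gives
$$x_k\le(1-\kappa^{-2}+\kappa\eta)x_{k-1}+\kappa^2\eta\,y_{k-1}+Cq\lambda_k.$$
Put $z_k=x_k+2\kappa^3y_k$. Then
$$z_k\le(1-\kappa^{-2}+3\kappa^3\eta)x_{k-1}+\Big(1-\frac\eta{2\kappa}\Big)2\kappa^3y_{k-1}+Cq\lambda_k\le\rho z_{k-1}+Cq\lambda_k.$$
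By (A.1) and (A.2), $z_J\le Cq\lambda=C\sqrt\psi$. Finally, $\|H^J-G_b\|_F\le x_J+\kappa y_J$. ∎

**Lemma A.5.** *Assume only Assumption 2.1(i) and $\|\Sigma\|_{op}\le\kappa$. If $\|\widehat G^\pm-G_b\|_F=O_p(\delta)$, then the estimator (2) satisfies*
$$\sqrt T(\widehat\theta-b'\widehat\beta_{GLS})=O_p\big(\delta+\sqrt{\ell_X}\,\|G_b\|_F\big).$$

*Proof.* Let $\mathcal E=\operatorname{diag}(\varepsilon_t)$, and let $\bar P$ project row $i$ onto the column space of $(X_i,\mathcal EX_i)$. Then $\check{\mathbf U}=(I-\bar P)\mathbf U$, and (1) gives
$$\sqrt T(\widehat\theta-b'\widehat\beta_{GLS})=\langle(I-\bar P)(\widehat G-G_b),\mathbf U\rangle-\langle(\bar P-P)G_b,\mathbf U\rangle.$$
The projection $\bar P$ acts separately on the two halves. Condition on the signs and on the errors in $I_-$. The periods in $I_+$ then contribute to the first term a variable with mean zero and variance at most $\kappa\|\widehat G^--G_b\|_F^2$. By symmetry, the first term is $O_p(\delta)$.

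For the second term, fix an equation $i$. Let $g\in\mathbb R^T$ be row $i$ of $G_b$, and let $O=X_i/\sqrt T$, with rows $o_t'$. On this row, $\bar P-P$ projects onto the column space of $Z=(I-OO')\mathcal EO$. We have $Z'Z=I-F^2$, where $F=\sum_t\varepsilon_to_to_t'$. With $\bar g=(I-OO')g$,
$$E\|F\|_F^2=\sum_t\|o_t\|^4\le K\ell_X,\qquad E\|Z'g\|^2=\sum_t\|o_t\|^2\bar g_t^2\le\ell_X\|g\|^2.$$
If $\|F\|_F^2\le1/2$, the projection of $g$ has squared norm at most $2\|Z'g\|^2$. The complementary event has probability at most $2K\ell_X$. Summing over equations,
$$E\|(\bar P-P)G_b\|_F^2\le2(K+1)\ell_X\|G_b\|_F^2.$$
The signs are independent of $\mathbf U$, so the second term is $O_p(\sqrt{\ell_X}\|G_b\|_F)$. ∎

### Proof of Lemma 3.1

The second bound is Lemma A.4. The first follows from Lemma A.3(a) and the identities
$$\widetilde a-a^*=-\widetilde A^{-1}\mathcal V^*\Delta\mathcal Va^*,\qquad\widetilde G-G_b=\Delta\mathcal Va^*+\widetilde\Omega\mathcal V(\widetilde a-a^*),\tag{A.5}$$
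because $\|\widetilde A^{-1}\|_{op}$ and $\|\widetilde\Omega\|_{op}$ are at most $\kappa$. ∎

### Proof of Propositions 3.1 and 3.2 and Theorem 3.1

Since $\|G_b\|_F\le\kappa^2$, Proposition 3.1 follows from Lemmas 3.1 and A.5.

Let $g_t$ be column $t$ of $G_b$. Then $\sqrt T\,b'(\widehat\beta_{GLS}-\beta)=\sum_tg_t'U_t$, with variance $\sigma_b^2\ge1/\kappa$. Also $\|g_t\|^2\le\kappa^4\ell_X$, so
$$\sum_tE(g_t'U_t)^4\le\kappa^2\max_t\|g_t\|^2\,\|G_b\|_F^2\le C\ell_X.$$
Lyapunov's theorem gives Proposition 3.2.

Theorem 3.1 now follows from Slutsky's lemma. The variance estimates are consistent by Lemma 3.1. ∎

**Remark A.1.** TCM's conditions give $\|\Sigma\|_{op}\le\kappa$ but only $\|\Omega\|_{op}=O(D)$. In that setting, replace Step 1 by any symmetric $\widetilde\Omega$ with $\|\widetilde\Omega-\Omega\|_{op}=O_p(\delta)$, where $\delta\to0$. With probability tending to one, $\widetilde\Omega\succeq I/(2\kappa)$, and then
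$$\|\widetilde\Omega\mathcal V\widetilde A^{-1}\|_{op}^2\le2\kappa\|\widetilde\Omega\|_{op},\qquad\|a^*\|^2\le\kappa\sigma_b^2,\qquad\|G_b\|_F^2\le\|\Omega\|_{op}\sigma_b^2.$$
So (A.5) and Lemma A.5 give
$$\sqrt T\,b'(\widehat\beta_{CF}-\widehat\beta_{GLS})/\sigma_b=O_p\big(\sqrt D(\delta+\sqrt{\ell_X})\big).$$
With the rate $\delta=D\sqrt{\log N/T}$ that TCM state for the graphical lasso, this vanishes when $D^3\log N/T+D\ell_X\to0$. The factor $N$ thus disappears in their setting too.

### Proof of Theorem 3.2

The notation introduced in this proof is local to it.

**Step 1: parameters.** Take $d=\lfloor(D-1)\sqrt L\rfloor$ under approximate sparsity, and $d=D-1$ under exact sparsity. Let $k=k(d)=\lfloor\min(d,\sqrt{ML_0})\rfloor$. If necessary, decrease $d$ to the largest value with $dk\le T/2$.

Increasing $d$ by one multiplies $dk(d)$ by at most four. So $d\to\infty$, and $dk/T$ is at least an absolute constant times $r$, respectively $r_0$. Define
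$$m=\min(M,k^2),\quad h=\frac{k^2}m,\quad\pi=e^{-h},\quad n=\Big\lfloor\frac{dk}{100h\pi}\Big\rfloor,\quad s=n\pi,\quad\mu=\frac1{4\sqrt T}.$$
Since $1\le L_0\le N/T\le M$, we have $k\le m\le T/2$ and $1\le h\le L_0$. Hence $n\le N/2$ and $m+n\le N$. Since $dk/h=dm/k\ge d$, we have $s\to\infty$ and, for large $T$,
$$dk/200\le sh\le dk/100\le T/200.\tag{A.6}$$

**Step 2: design and prior.** Let $q_1,\dots,q_T$ be the orthonormal discrete cosine basis, whose entries are at most $\sqrt{2/T}$ in absolute value. Give the first $m$ equations, indexed by $\mathcal J$, the regressor $\sqrt Tq_1$. Give every other equation one of $\sqrt Tq_2,\dots,\sqrt Tq_T$, using each at most $M$ times. This is possible because $(T-1)M\ge N$. Then $M_X\le M$ and $\ell_X\le2/T$. Let $\mathcal I$ index the next $n$ equations, and let $b=m^{-1/2}\mathbf 1_{\mathcal J}$.

Draw an $m\times n$ matrix $B$ with independent columns $\mu\tau_i\mathbf 1_{S_i}$. Here $\tau_i$ is Bernoulli$(\pi)$, and $S_i$ is an independent uniform $k$-subset of $\mathcal J$. The number of nonzero entries in a row is binomial with mean $sk/m=sh/k\le d/100$. So some row has $d$ or more nonzero entries with probability at most $d^2(e/100)^d\to0$.

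The prior is the law of $B$ conditioned on every row having at most $d$ nonzero entries. Given $B$, the errors are Gaussian with precision matrix
$$\Omega_B=\begin{pmatrix}I_m&-B\\-B'&I_n\end{pmatrix}\oplus I_{N-m-n}.$$
The row sums of $BB'$ are at most $dk\mu^2\le1/32$. So the eigenvalues of $\Omega_B$ lie in $[1/2,3/2]$, and Assumption 2.1(ii) holds. Each row of $\Omega_B$ has at most $d+1$ nonzero entries, and the sum in Assumption 2.1(iii) is at most $1+d/\sqrt L$. Thus $\Omega_B$ belongs to the required class.

Because $W_{ij}=0$ for $i\in\mathcal I$ and $j\in\mathcal J$, we have $A=I$ and $\sigma_b=1$. Moreover
$$g_B:=\sqrt T\,b'\widehat\beta_{GLS}=b'\mathbf Yq_1-\mu\sqrt h\;\tau'\mathbf U_{\mathcal I}q_1.\tag{A.7}$$
Fix $\beta$, so that observing $\mathbf Y$ is equivalent to observing $\mathbf U$. Given $\mathbf U$, let $B^*$ be an independent draw from the posterior, with indicators $\tau^*$. Then $(B,\mathbf U)$ and $(B^*,\mathbf U)$ have the same law.

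**Step 3: the data do not reveal $\tau_i$.** Condition on the other columns $B_{-i}$, and suppose that each of their rows has at most $d-1$ nonzero entries. This event has probability $1-o(1)$ uniformly in $i$. On it, column $i$ has its unconditioned law.

Let $E_0$ and $E_1$ denote expectations given $\tau_i=0$ and $\tau_i=1$, and let $\Lambda$ be the corresponding likelihood ratio of $\mathbf U$. When $\tau_i=0$, $U_{it}$ is standard normal and independent of $U_{\mathcal Jt}$. The latter has covariance $\Psi=(I-B_{-i}B_{-i}')^{-1}$. By the Neumann series, $\Psi$ has nonnegative entries and row sums at most 2.

If column $i$ equals $\xi$, the one-period likelihood ratio is $(1-\xi'\Psi\xi)^{1/2}\exp(U_{it}\,\xi'U_{\mathcal Jt})$. Also $E_0\exp(U_{it}\,v'U_{\mathcal Jt})=(1-v'\Psi v)^{-1/2}$ whenever $v'\Psi v<1$. So, for independent draws $\xi,\zeta$ of a nonzero column,
$$E_0\Lambda^2=E\left[1+\frac{2\xi'\Psi\zeta+(\xi'\Psi\xi)(\zeta'\Psi\zeta)}{1-(\xi+\zeta)'\Psi(\xi+\zeta)}\right]^{T/2}.$$
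Since $\xi'\Psi\xi$ and $\zeta'\Psi\zeta$ are at most $2k\mu^2\le1/16$, the denominator is at least $1/2$. Using $k^2\le T/2$,
$$E_0\Lambda^2\le e^{4Tk^2\mu^4}\,Ee^{2T\xi'\Psi\zeta}\le e^{1/128}\,Ee^{2T\xi'\Psi\zeta}.$$
Given $\xi$, the vector $w=2T\mu\Psi\xi$ has entries in $[0,1/4]$ with sum at most $k/4$. The exponent $2T\xi'\Psi\zeta$ is the sum of the $w_j$ over a uniform $k$-subset. Maclaurin's inequality gives
$$E\big[e^{2T\xi'\Psi\zeta}\,\big|\,\xi\big]\le\Big(\frac1m\sum_je^{w_j}\Big)^k\le\Big(1+\frac k{2m}\Big)^k\le e^{h/2}.$$
Hence $E_1\Lambda=E_0\Lambda^2\le1/\pi$. By Bayes' rule and Jensen's inequality,
$$E\big[\operatorname{Var}(\tau_i\mid\mathbf U,B_{-i})\,\big|\,B_{-i}\big]=\pi E_1\frac{1-\pi}{1-\pi+\pi\Lambda}\ge\frac{\pi(1-\pi)}{2-\pi}\ge\frac\pi3.$$
Conditioning on less can only increase the expected variance. So, for large $T$,
$$\mathbb P(\tau_i\ne\tau_i^*)=2E\operatorname{Var}(\tau_i\mid\mathbf U)\ge\pi/2.$$

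Put $Q=\|\tau-\tau^*\|^2$. For large $T$, $EQ\ge s/2$ and $EQ^2\le4E\|\tau\|_1^2\le5s^2$. The Paley–Zygmund inequality gives $\mathbb P(Q\ge s/4)\ge1/80$. Chebyshev's inequality for $\|\tau\|_1$ gives $\mathbb P(Q>4s)\to0$.

**Step 4: the two GLS estimates differ.** I use the following bound of Davidson and Szarek (2001, Theorem II.13). If $\nu\le T$, the smallest singular value of a $\nu\times T$ standard Gaussian matrix is below $\sqrt T-\sqrt\nu-x$ with probability at most $e^{-x^2/2}$.

Take $\nu=\min(n,\lfloor4s\rfloor)\le T/50$ and $x=\sqrt T/4$. By (A.6),
$$\binom n\nu\le\pi^{-\nu}(1+\pi)^n\le e^{5sh}\le e^{T/40}.$$
Given $B$, we have $\Sigma\succeq\frac23I$. A union bound over the $\nu$-subsets of $\mathcal I$ shows that, with probability at least $1-e^{T/40-T/32}$, every $\nu$-sparse vector $v$ satisfies $\|\mathbf U_{\mathcal I}'v\|^2\ge T\|v\|^2/6$. Together with Step 3,
$$\mathbb P\big(\|\mathbf U_{\mathcal I}'(\tau-\tau^*)\|^2\ge Ts/24\big)\ge1/80-o(1).$$

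The joint density of $(B,B^*,\mathbf U)$ depends on $\mathbf U$ only through $\mathbf U\mathbf U'$. It is therefore invariant under right multiplication of $\mathbf U$ by an orthogonal matrix. So $(\tau-\tau^*)'\mathbf U_{\mathcal I}q_1$ has the law of $\|\mathbf U_{\mathcal I}'(\tau-\tau^*)\|\,u_1$, where $u$ is an independent uniform unit vector in $\mathbb R^T$.

The probability that $\sqrt T|u_1|\ge1/2$ has a limit above $0.6$. By (A.6) and (A.7), for large $T$,
$$\mathbb P\big(|g_B-g_{B^*}|\ge\sqrt{dk/T}/600\big)\ge1/160.$$
The variables $\sqrt T\widehat\theta-g_B$ and $\sqrt T\widehat\theta-g_{B^*}$ have the same law, also when $\widehat\theta$ is randomized. So, for every $\beta$,
$$\mathbb P\big(|\sqrt T\widehat\theta-g_B|\ge\sqrt{dk/T}/1200\big)\ge1/320.\tag{A.8}$$
This proves (i).

**Step 5: the limit distribution.** Draw $\beta\sim N(0,I_N)$ independently of $B$. Given $B$, the statistic $\widehat\beta_{GLS}\sim N(\beta,I/T)$ is sufficient for $\beta$. Hence
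$$\sqrt T\,b'\beta=\frac T{T+1}\,g_B+\sqrt{\frac T{T+1}}\,Z,$$
where $Z\sim N(0,1)$ is independent of $(B,\mathbf Y)$, and $g_B\sim N(0,T+1)$. With $\chi=\sqrt T\widehat\theta-g_B$, this gives $\sqrt T(\widehat\theta-b'\beta)=\chi-Z+o_p(1)$, where $\chi$ is independent of $Z$.

Uniform convergence to $N(0,1)$ would imply
$$2^{-1/2}Ee^{-\chi^2/4}=Ee^{-(\chi-Z)^2/2}\to2^{-1/2},$$
and so $\chi\xrightarrow{p}0$. This contradicts (A.8) unless $dk/T\to0$, which proves (ii). ∎

### Proof of Corollary 3.1

Sufficiency and the upper bound on the rate follow from Theorem 3.1 and Proposition 3.1, since $\psi\le\psi^*$ and $\ell_X\le\psi^*$.

For the converse, by Theorem 3.2 it suffices to bound $r$ below by a constant times $\min(1,\psi^*)$. If $N\ge T^{1+\gamma}$, this holds because $L_0\ge\frac\gamma{1+\gamma}\log N$ and $L\le\log(2N)$. If $M=N\ge T$, then $D\sqrt{MLL_0}/T\ge(D^2L/T)^{1/2}$, so $r=\min(1,D^2L/T)\ge\min(1,\psi^*)$. ∎

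### Proof of Proposition 3.3

Let $N=T$ be even. Group the equations into pairs, with errors independent and identically distributed across pairs and periods. Within a pair, let
$$X_{1t}=1,\qquad X_{2t}=(-1)^t,\qquad U_{2t}\sim\text{Uniform}[-\sqrt3,\sqrt3],\qquad U_{1t}=U_{2t}+U_{2t}^2-1.$$
Then $\Sigma_{11}=9/5$ and $\Sigma_{12}=\Sigma_{22}=1$. Since $\Omega$ is block diagonal with identical full blocks, TCM's incoherence condition holds with $\alpha=1$, and their other conditions are immediate. Let $b$ equal $\sqrt{2/N}$ on the first equation of each pair and zero elsewhere.

Let $\widehat\Sigma$ be the covariance matrix of the full-sample OLS residuals. By Hoeffding's inequality, if $C_0$ is large, then $\max_{i,j}|\widehat\Sigma_{ij}-\Sigma_{ij}|\le C_0\lambda$ with probability tending to one. On this event, the optimality conditions of the graphical lasso are met by the block diagonal matrix whose inverse has blocks with diagonal $(\widehat\Sigma_{11},\widehat\Sigma_{22})$ and off-diagonal $\widehat\Sigma_{12}-C_0\lambda$.

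Let bars denote time averages. The two regressors of a pair are orthogonal, so
$$\widehat\beta_{1,FGLasso}-\widehat\beta_{1,GLS}=-\Big(\frac{\widehat\Sigma_{12}-C_0\lambda}{\widehat\Sigma_{22}}-1\Big)\bar U_2=-(\bar w-C_0\lambda)\bar U_2+O_p(\lambda^3),$$
where $w_t=U_{2t}^3-U_{2t}$. The remainder is uniform over pairs, again by Hoeffding's inequality. Therefore
$$\sqrt T\,b'(\widehat\beta_{FGLasso}-\widehat\beta_{GLS})=-\sqrt2\sum_{\text{pairs}}(\bar w-C_0\lambda)\bar U_2+O_p(T\lambda^3).$$
The $T/2$ summands are independent. Each has mean $E(w_tU_{2t})/T=4/(5T)$ and variance $O(\lambda^2/T)$. Since $T\lambda^3\to0$, the limit in probability is $-2\sqrt2/5$. ∎
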